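# The Premium on Private Payments: A Fourth-Root Law for Exactly Truthful Team Recruitment in Large Crowds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Incentive mechanisms for federated learning, such as SHIELD, protect bids by selecting workers with the exponential mechanism. The payments that make the selection truthful also depend on the bids. We study the cost of protecting these payments when the platform chooses among $R$ candidate teams. We assume costs in $[0,1]$, exact truthfulness in expectation, no subsidies, and workers who may pool what they observe.**

**Private selection alone loses $O(\ln R/\epsilon)$ in social cost. We prove that, for large $R$ and $R^{-1/3}\le\epsilon\le1$, every mechanism with $\epsilon$-private payments of bounded variance loses $\Omega(R^{1/4}/\sqrt\epsilon)$ on an instance with $2^{O(R)}$ workers. We match this bound within a factor $O(\ln R)$ for any number of workers. We also show that, in the worst case over instances with $m$ workers, bounded truthful payments multiply the pure privacy budget $\beta\le1/100$ of the exponential mechanism by $\Theta(\ln m/\ln(1/\beta))$ when $m\ge\beta^{-24}$.**

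## I. Introduction

A platform that trains a model on mobile devices must pay their owners, whose costs are private. Ying, Jin, Wang and Luo [1] address this problem with SHIELD. It selects workers by the exponential mechanism [3] and pays them by the integral formula of Archer and Tardos [2]. They show that each selection step is truthful and individually rational, and that the selection is differentially private.

However, the adversaries that motivate bid privacy in [1] are the other workers, and workers see their payments. One SHIELD payment can reveal another worker's bid exactly (Example 1). Therefore, *we ask how far these guarantees can be improved: can the payments be protected too, while the social cost stays close to optimal?* We let the platform choose from a public list of teams, as in the EPPIM baseline of [1]. Such a list can express requirements on coverage or data quality.

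The known remedies are expensive. Adding Laplace noise to the payments [4] keeps the loss at $O(\ln R/\epsilon)$, but when all $m$ payments are visible, each gets noise of order $m/\epsilon$. Adding noise to the cost of every team and running VCG, as in [5], keeps the payments bounded, but the noise is linear in $R$. We know of no earlier lower bound showing that some such sacrifice is necessary. Our contributions are the following.

- *Lower Bound:* For large $R$ and $R^{-1/3}\le\epsilon\le1$, every exactly truthful, individually rational, unsubsidized mechanism with private payments loses $\Omega(R^{1/4}/\sqrt\epsilon)$ on an instance with $2^{O(R)}$ workers. This holds even for payments with root mean square $\exp(R^{1/13})$, and even for $\delta=1/m$ (Theorem 2). For constant $\epsilon$, the loss is exponentially larger than that of private selection.
- *Matching Framework:* In the same range of $\epsilon$, our mechanism SEAL loses $O(R^{1/4}\ln R/\sqrt\epsilon)$ under pure privacy, for any number of workers. It pays losers nothing, and pays each winner between her bid and twice the bid cap (Theorem 3).
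- *Exponential Mechanism:* If the selection rule must remain the exponential mechanism with a small parameter $\beta$, the optimal worst-case budget with bounded payments is $\Theta(\beta L)$, where $L=\ln\min\{m,1/\delta\}/\ln(1/\beta)$, provided that $L\ge24$ (Theorem 1).

## II. Related Works

**Private Incentive Mechanisms:** Bid privacy in crowdsensing is studied in [1, 6, 7]. Closest to this paper, Huang and Kannan [4] make the exponential mechanism truthful and consider the variance of the noise needed to publish its payments. Chen *et al.* [5] give a noisy VCG mechanism with private payments for discrete utilities. Our privacy notion is joint differential privacy [8] with a public selection. Our mechanisms have the billboard form of [9].

**Computing Payments:** Estimating the payment integral at one random bid is due to Archer *et al.* [10]. Babaioff *et al.* [11] obtain payments from one call to the allocation rule by resampling bids, at an additive loss that grows with the number of bidders. Wilkens and Sivan [12] prove lower bounds for such single-call reductions. Theorem 2 places no restriction on how the mechanism is built.

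**Techniques:** Our lower bounds use group privacy as in packing arguments [13]. We also use a higher-order form of the score identities behind fingerprinting [14], and the application of Markov's polynomial inequality to OR by Nisan and Szegedy [15]. Lemma 2 combines Krivine's rounding [16] with randomized response, in the spirit of locally private mean estimation and factorization [17, 18]. The infinite product in Lemma 1 is a classical device [19]. Unbiased private estimation of nonlinear statistics by post-processing is studied in [20].

## III. Preliminaries

This section fixes the system, the incentive requirements and the privacy notion. The letter $C$ denotes absolute constants that may change between occurrences. All mechanisms are measurable.

### A. System Overview

There are $m$ workers with bids $b\in[0,1]^m$, and $R\ge2$ public teams $S_1,\dots,S_R\subseteq[m]$. The *type* $v_i\in\{0,1\}^R$ of worker $i$ indicates the teams that contain her. The vector of team costs is $y(b)=\sum_i b_iv_i$.

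A mechanism outputs a random team index $r$ and random payments $p\in\mathbb R^m$. Let $\mu(b)$ be the distribution of $r$. Worker $i$ wins with probability $x_i(b)=\langle\mu(b),v_i\rangle$. The *loss* of the mechanism is
$$\sup_b\Big(\langle\mu(b),y(b)\rangle-\min_l y_l(b)\Big).$$

### B. Incentive Model

**Definition 1** (Admissibility)**.** For $B\ge1$, a mechanism is *$B$-admissible* if the following hold for every worker and profile.

1. Bidding the true cost maximizes expected utility.
2. $b_ix_i(b)\le\mathbb Ep_i\le x_i(b)$. That is, in expectation it is individually rational and pays no subsidy above the bid cap.
3. $\mathbb Ep_i^2\le B^2$.

By the characterization of truthful one-parameter mechanisms [2], the first two conditions hold exactly when $x_i$ is nonincreasing in $b_i$ and
$$\mathbb Ep_i=b_ix_i(b)+\int_{b_i}^1x_i(z,b_{-i})\,dz. \tag{1}$$
This is the expected form of Eq. (13) of [1]. We write $u_i=p_i-b_i\mathbf 1[i\in S_r]$. Then $\mathbb Eu_i$ is the integral in (1), and $\mathbb Eu_i^2\le4B^2$.

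### C. Differential Privacy

**Definition 2** (Bid Privacy)**.** A mechanism is *$(\epsilon,\delta)$-private* if, for all $b,b'$ that differ only in one coordinate $i$, and every event $E$,
$$\Pr_b[(r,p_{-i})\in E]\le e^\epsilon\Pr_{b'}[(r,p_{-i})\in E]+\delta.$$

If $X\ge0$ is a function of $(r,p_{-i})$ and $\mathbb E_bX^2\le D^2$, then integrating tail probabilities gives
$$\mathbb E_bX\le e^\epsilon\mathbb E_{b'}X+\int_0^\infty\min\{\delta,D^2/s^2\}\,ds=e^\epsilon\mathbb E_{b'}X+2D\sqrt\delta. \tag{2}$$

The *exponential rule* with parameter $\beta$ has $\mu_l(b)\propto e^{-\beta y_l(b)}$. Its loss is at most $\ln R/\beta$, and each $x_i$ is nonincreasing in $b_i$. The index $r$ is $\beta$-differentially private, because one bid moves all team costs in the same direction.

**Example 1.** Suppose that SHIELD first selects a worker with $b_i<1$, and put $W=\sum_{j\ne i}e^{-\beta b_j}$. She receives
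$$b_i+\int_{b_i}^1e^{-\beta(z-b_i)}\frac{e^{-\beta b_i}+W}{e^{-\beta z}+W}\,dz.$$
This amount is strictly decreasing in $W$. If she knows all bids but one, she recovers the last one exactly. This does not conflict with the privacy of the selection established in [1].

## IV. Framework Illustration

This section describes SEAL, which selects a team using an entire function and sets all payments using one randomized bit.

### A. Design Rationale

By (1), a winner's payment depends on how the selection probabilities would change if she raised her bid. We expand this change as a power series in her type.

- *Low Degrees:* All workers can share $k$ sampled teams to estimate the terms of degree at most $k$. This costs $O(k\beta)$ in privacy.
- *High Degrees:* The remaining terms are inner products. If their norms are small, one randomized bit estimates them for everyone without bias.
- *Selection Rule:* We choose the rule so that these norms are small once $k$ exceeds a multiple of $\beta\sqrt R$.

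Balancing $k\beta\approx\epsilon$ with $k\approx\beta\sqrt R$ gives $1/\beta\approx R^{1/4}/\sqrt\epsilon$.

### B. Design Details

We need two tools, which are proved in Appendix A.

**Lemma 1.** *There are a constant $A\ge1$ and an entire function $\gamma$ with the following properties. On $[0,\infty)$, it is a positive decreasing probability density with finite mean. For $x>0$ and $j\ge1$,*
$$x^{j/2}|\gamma^{(j)}(x)|\le A^j\gamma(x),\qquad x^j|\gamma^{(j)}(x)|\le(Aj^2)^j\gamma(x). \tag{3}$$

**Lemma 2.** *Let $0<\epsilon_0\le1$. Fix numbers $c_j>0$ with $\sum_jc_j\le\epsilon_0/6$, and vectors $\mathbf w_{j,1},\dots,\mathbf w_{j,m}$ of norm at most $1$ in Euclidean spaces $\mathcal H_j$. There is a randomized map from sequences $\mathbf a_j\in\mathcal H_j$ with $\|\mathbf a_j\|\le c_j$ to signs $\xi\in\{\pm1\}^m$ such that*
$$\mathbb E\xi_i=\sum_j\langle\mathbf a_j,\mathbf w_{j,i}\rangle.$$
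*Its output distributions on any two inputs are within a factor $e^{\epsilon_0}$.*

For $0<\epsilon\le1$, set
$$k=\big\lceil\sqrt\epsilon R^{1/4}+\log_2(50/\epsilon)\big\rceil,\qquad\beta=\frac{\epsilon}{50eAk}.$$
Let $\sigma(s)=\ln(1+e^s)$ and $y=y(b)$. For a level $\tau\in\mathbb R$, write $s_l=\tau-\beta y_l$ and $M=\sum_l\sigma(s_l)$.

**Algorithm 1: SEAL**

*Winner Selection:*

1. Draw $(r,\tau)$ from the density $q_y(r,\tau)=\gamma(M)\sigma'(s_r)$, and recruit $S_r$.

*Payment Determination:*

2. Draw $z$ uniformly from $(0,1)$. Independently draw $l_1,\dots,l_k$, each equal to $l$ with probability $\sigma(s_l)/M$.
3. Compute
$$\Delta_l=\sigma(s_l)-\sigma(s_l-\beta z),\qquad\alpha=\frac{\sigma'(s_r-\beta z)}{\sigma'(s_r)},\qquad\kappa_j=\frac{(-1)^j\alpha\,\gamma^{(j)}(M)}{j!\,\gamma(M)},$$
and define $t_i$ by
$$zt_i=\alpha-1+\sum_{j=1}^k\kappa_jM^j\prod_{h=1}^j\frac{\Delta_{l_h}v_{i,l_h}}{\sigma(s_{l_h})}+\sum_{j>k}\kappa_j\langle\Delta,v_i\rangle^j. \tag{4}$$
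4. Use Lemma 2 with $\epsilon_0=\epsilon/2$ to draw signs $\xi_i$ with means $t_i$.
5. Pay losers nothing. Pay each winner $p_i=1+z\xi_i\mathbf 1[b_i\le1-z]$.

As $\tau$ increases, $M$ increases from $0$ to $\infty$ with derivative $\sum_l\sigma'(s_l)$. Hence $q_y$ is a probability density, and $M$ has density $\gamma$. Appendix B checks that Lemma 2 applies in Step 4.

## V. Theoretical Analysis

We treat incentives, privacy and accuracy in turn. The proofs are in Appendices B–D.

### A. Incentive Requirements

**Lemma 3.** *SEAL is $2$-admissible. In every run, losers receive $0$ and each winner receives an amount in $[b_i,2]$.*

### B. Privacy Preserving

**Lemma 4.** *SEAL is $(\epsilon,0)$-private.*

If the exponential rule is kept instead, the budget needed for its payments is determined up to a constant.

**Theorem 1** (Payments of the Exponential Rule)**.** *Let $0<\beta\le1/100$ and $0\le\delta<1$. Put $m_0=\min\{m,1/\delta\}$ and $L=\ln m_0/\ln(1/\beta)$.*

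*(a) On every instance with at most $m$ workers, the exponential rule has $2$-admissible payments that make it $((L+14)\beta,\delta)$-private. Losers receive $0$, and winners receive amounts in $[b_i,2]$.*

*(b) Suppose that $L\ge24$ and $B\le m_0^{1/100}$. There is an instance with at most $m$ workers and teams of equal size on which every $B$-admissible $(\epsilon,\delta)$-private mechanism using the exponential rule has $\epsilon\ge\beta L/900$.*

### C. Bounds on Accuracy

Our main result applies to every selection rule.

**Theorem 2** (Lower Bound)**.** *Let $R$ be sufficiently large, $R^{-1/3}\le\epsilon\le1$, $\delta\le\exp(-R^{1/3})$ and $B\le\exp(R^{1/13})$. There is an instance with $R$ teams of equal size and $2^R\le m\le2^{O(R)}$ workers on which every $B$-admissible $(\epsilon,\delta)$-private mechanism has loss at least*
$$\frac{R^{1/4}}{5000\sqrt\epsilon}.$$

**Theorem 3** (Upper Bound)**.** *For $0<\epsilon\le1$, on every instance, SEAL has loss*
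$$O\left(\Big(\frac{R^{1/4}}{\sqrt\epsilon}+\frac{\ln(2/\epsilon)}{\epsilon}\Big)\ln R\right).$$
*For $\epsilon\ge R^{-1/3}$, this is $O(R^{1/4}\ln R/\sqrt\epsilon)$.*

SHIELD divides its budget by a factor of order $\ln(1/\delta)$. With private payments, there is a regime in which such a factor is both necessary and sufficient.

**Corollary 1.** *There is an absolute constant $C_1$ for which the following holds. Let $0<\epsilon\le1$, $B\ge2$ and $0<\delta\le(\epsilon/B)^{C_1}$. Put $t=\ln(1/\delta)/\epsilon$ and $R=\lceil t^6\rceil$. In the worst case over instances with $R$ teams, the optimal loss of a $B$-admissible $(\epsilon,\delta)$-private mechanism is $\Theta(t)$.*

### D. Discussion

**Remark 1** (Public Payments)**.** The same law holds when the whole output $(r,p)$ must be differentially private, as in the public payment model of [4]. Theorem 2 applies because this requirement is stronger. In SEAL, $p_i$ depends only on $b_i$ and a differentially private transcript. Adding Laplace noise of scale $2/\epsilon$ to each payment therefore makes $(r,p)$ $2\epsilon$-differentially private with $B=O(1/\epsilon)$. Individual rationality then holds in expectation.

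**Remark 2** (Scope)**.** A very large crowd is necessary for Theorem 2, since Theorem 1(a) with $\beta=\epsilon/(100+\ln m)$ gives loss $O(\ln R\ln(2m)/\epsilon)$. Both lower bounds use exact truthfulness, continuous costs and the pooling of payments. They also use restricted lists of teams. We claim no lower bound for the case in which every set of $K$ workers is allowed.

## VI. Conclusion

Protecting truthful payments can cost much more than protecting the selection. For exactly truthful, unsubsidized mechanisms with bounded payments and arbitrarily many workers, the optimal loss under pure privacy is $R^{1/4}/\sqrt\epsilon$ up to a factor $O(\ln R)$ when $R^{-1/3}\le\epsilon\le1$. It remains open to remove this factor, and to find the optimal loss over all selection rules when $m$ is polynomial in $R$.

## Appendix A. The Two Tools

**Proof of Lemma 1.** Write $\operatorname{sinc}w=\sin(w)/w$, and define an entire function $\phi$ by
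$$\phi(w^2)=\prod_{n\ge1}\operatorname{sinc}^2(w/n^2).$$
Then $\phi(0)=1$ and $\phi\ge0$ on $[0,\infty)$. We have $|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}\min\{1,1/|w|\}$. Using the second term of the minimum for $n\le\sqrt{|w|/e}$ gives
$$|\phi(w^2)|\le\exp\big(2+4|\operatorname{Im}w|-|w|^{1/2}\big).$$
If $|w^2-x|\le j\sqrt x$ and $\operatorname{Re}w\ge0$, then $|w-\sqrt x|\le j$. Cauchy's estimate on the disc of radius $j\sqrt x$ therefore gives
$$|\phi^{(j)}(x)|\le e^{2+5j}x^{-j/2}e^{-x^{1/4}}\qquad(x>0).$$
This bound also holds for $j=0$.

Define $\gamma$, up to a normalizing constant, by $\gamma(\infty)=0$ and
$$-\gamma'(x)=\int_0^1s^3\phi(sx)\,ds=x^{-4}\int_0^xu^3\phi(u)\,du.$$
This function is entire. On $[0,\infty)$ we have $-\gamma'(x)=\Theta((1+x)^{-4})$, so $\gamma(x)=\Theta((1+x)^{-3})$. Thus $\gamma$ can be normalized and has finite mean. Differentiating under the integral gives
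$$|\gamma^{(j)}(x)|\le C^jx^{-(j-1)/2}\int_0^1s^{3+(j-1)/2}e^{-(sx)^{1/4}}\,ds.$$
Note that $\int_0^1s^3e^{-(sx)^{1/4}/2}\,ds\le C(1+x)^{-4}$. The first bound in (3) now follows from $s^{(j-1)/2}\le1$. The second follows from $(sx)^{(j-1)/2}e^{-(sx)^{1/4}/2}\le(2j)^{2j}$. ∎

**Proof of Lemma 2.** Put
$$\mathbf a=\sqrt{6/\epsilon_0}\,\bigoplus_j\mathbf a_j/\sqrt{c_j},\qquad\mathbf w_i=\sqrt{6/\epsilon_0}\,\bigoplus_j\sqrt{c_j}\,\mathbf w_{j,i}.$$
These vectors have norm at most $1$, and the required mean is $(\epsilon_0/6)\langle\mathbf a,\mathbf w_i\rangle$.

Following Krivine, let $c=\ln(1+\sqrt2)$, so that $\sinh c=1$. Set
$$\mathbf a'=\bigoplus_{j\ge0}(-1)^j\sqrt{\frac{c^{2j+1}}{(2j+1)!}}\;\mathbf a^{\otimes(2j+1)},$$
and define $\mathbf w_i'$ in the same way without the signs. Pad them to unit length, using one new direction for $\mathbf a'$ and another for all the $\mathbf w_i'$. Then $\langle\mathbf a',\mathbf w_i'\rangle=\sin(c\langle\mathbf a,\mathbf w_i\rangle)$.

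Let $G$ be a centered Gaussian process whose covariance is the inner product. Standard Gaussians with correlation $\rho$ have sign correlation $(2/\pi)\arcsin\rho$. Hence
$$\mathbb E\big[\operatorname{sgn}G(\mathbf a')\operatorname{sgn}G(\mathbf w_i')\big]=\frac{2c}{\pi}\langle\mathbf a,\mathbf w_i\rangle.$$
Take an independent sign $\omega$ with mean $\pi\epsilon_0/(12c)\le\epsilon_0/3$, and output $\xi_i=\omega\operatorname{sgn}G(\mathbf a')\operatorname{sgn}G(\mathbf w_i')$. The means are as required.

Given $G$, the input affects only the bit $\omega\operatorname{sgn}G(\mathbf a')$. Its probabilities change by a factor of at most $(1+\epsilon_0/3)/(1-\epsilon_0/3)\le e^{\epsilon_0}$. ∎

## Appendix B. Analysis of SEAL

We use $0<\sigma'\le\min\{1,\sigma\}$ and $0\le(\ln\sigma')'\le1$. These imply
$$1-\beta z\le\alpha\le1,\qquad0\le\Delta_l\le\beta z\min\{1,\sigma(s_l)\},\qquad\|\Delta\|_2\le\beta z\sqrt M.$$

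**Step 4 is well defined.** We write each term of $t_i$ as $\langle\mathbf a_j,\mathbf w_{j,i}\rangle$.

- For the constant term, take $\mathbf w_{0,i}=1$. Then $|\mathbf a_0|\le\beta\le\epsilon/50$.
- For $1\le j\le k$, take the scalar $\mathbf w_{j,i}=\prod_{h\le j}v_{i,l_h}$. The second bound in (3) gives
$$|\mathbf a_j|\le(Aj^2\beta)^j/j!\le(eAk\beta)^j=(\epsilon/50)^j.$$
- For $j>k$, take $\mathbf w_{j,i}=(v_i/\sqrt R)^{\otimes j}$ and $\mathbf a_j=\kappa_j(\sqrt R\Delta)^{\otimes j}/z$. The first bound in (3) gives
$$\|\mathbf a_j\|\le\frac{(A\beta\sqrt R)^j}{j!}\le\Big(\frac{\epsilon\sqrt R}{50k^2}\Big)^j\le2^{-j}.$$

These bounds do not depend on the bids. They sum to at most $\epsilon/50+\epsilon/49+\epsilon/50<\epsilon/12$, as Lemma 2 requires.

**Proof of Lemma 3.** At a fixed $\tau$, raising $b_i$ cannot increase $M$, so it cannot decrease $\gamma(M)$. It leaves $s_r$ unchanged whenever $i\notin S_r$. Thus the density of every outcome in which $i$ loses is nondecreasing, and $x_i$ is nonincreasing.

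Each sample satisfies $\mathbb E[M\Delta_{l_h}v_{i,l_h}/\sigma(s_{l_h})\mid r,\tau,z]=\langle\Delta,v_i\rangle$. Since $\gamma$ is entire, (4) gives, for $i\in S_r$,
$$\mathbb E[z\xi_i\mid r,\tau,z]=\alpha\frac{\gamma(M-\langle\Delta,v_i\rangle)}{\gamma(M)}-1=\frac{q_{y+zv_i}(r,\tau)}{q_y(r,\tau)}-1.$$
Consequently,
$$\mathbb Ep_i=x_i(b)+\int_0^{1-b_i}\big(x_i(b_i+z,b_{-i})-x_i(b)\big)\,dz,$$
which is (1). A winner receives either $1$, or $1\pm z$ with $b_i\le1-z$. Hence $p_i\in[b_i,2]$. ∎

**Proof of Lemma 4.** At a fixed $\tau$, one bid changes each of $\sigma(s_l)$, $\sigma'(s_l)$ and $M$ by a factor of at most $e^\beta$. By the second bound in (3) with $j=1$, it changes $\gamma(M)$ by a factor of at most $e^{A\beta}$. So $(r,\tau,z,l_1,\dots,l_k)$ is differentially private with budget $(A+1+2k)\beta\le\epsilon/2$.

This transcript fixes the vectors $\mathbf w_{j,i}$, so releasing $\xi$ costs a further $\epsilon/2$. Finally, $(r,p_{-i})$ is a function of the transcript, $\xi$ and $b_{-i}$. ∎

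**Proof of Theorem 3.** Since $\sigma(s)\ge s$,
$$\beta\big(y_r-\min_ly_l\big)=\max_ls_l-s_r\le M-s_r.$$
We have $\mathbb EM=O(1)$. Also, $\Pr[-s_r>u]\le R\gamma(0)\sigma(-u)\le R\gamma(0)e^{-u}$. The loss is therefore at most $(\ln R+O(1))/\beta$. Substituting $\beta$ proves the theorem. ∎

## Appendix C. The General Lower Bound

For real functions on a finite set, let $[F,T]$ be the average of $FT$, and let $\|T\|^2=[T,T]$.

**Proposition 1.** *Let $H\ge10$ and $k\ge1$ be integers with $50kH\le\sqrt R$. Let $\epsilon\le1$ and $\delta\le R^{-k}$. There is an instance with $R$ teams of equal size and $(2R+1)2^RR^k$ workers with the following property. If a $B$-admissible $(\epsilon,\delta)$-private mechanism has loss at most $H/100$ on it, then*
$$CBR^4e^{4\epsilon H}\big(50kH/\sqrt R\big)^k\ge1. \tag{5}$$

The proof shows that private payments force a small $k$-th derivative on an averaged selection probability. Accuracy forces the same probability to behave like an OR function, which is incompatible with a small derivative.

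**Step 1: The instance.** Let $N=R^k$. For each $v\in\{0,1\}^R$, create a set $I_v$ of $N$ *probes* of type $v$. For each team, create $2N2^R$ *balancers* who belong only to that team. All teams have the same size.

Given probe bids $a$ and an offset $y\in[0,R]^R$, define the profile $P(a,y)$ by letting every balancer of team $l$ bid
$$\frac{N2^R+y_l-\sum_ia_iv_{i,l}}{2N2^R}\in[0,1].$$
Team $l$ then costs $N2^R+y_l$. Moreover,
$$\text{raising only probe }i\text{'s bid by }z\text{ turns }P(a,y)\text{ into }P(a+ze_i,\,y+zv_i). \tag{6}$$

Let $\mathbb E_y$ denote expectation over independent uniform bids $a_i\in[0,1]$ and a run of the mechanism on $P(a,y)$. Put $\bar\mu(y)=\mathbb E_a\,\mu(P(a,y))$ and $\eta=\sqrt\delta+N^{-1/2}\le2R^{-k/2}$. All offsets needed below lie in $[0,2H+2]^R\subseteq[0,R]^R$.

**Step 2: Utilities estimate integrals of $\bar\mu$.** For $0\le h\le1/2$, define
$$Z_h(v)=\frac1N\sum_{i\in I_v}\mathbf 1[a_i\ge1-h]\,u_i,\qquad W_{h,y}(v)=\int_0^h(h-z)\langle\bar\mu(y+zv),v\rangle\,dz.$$
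Apply (1) and (6), and then shift the variable $a_i$ by $z$. For $i\in I_v$ this gives
$$\mathbb E_y\big[\mathbf 1[a_i\ge1-h]u_i\big]=\int_0^h\mathbb E_a\Big[\mathbf 1[a_i\ge1-h+z]\,\langle\mu(P(a,y+zv)),v\rangle\Big]dz.$$
The average of the right-hand indicators over $I_v$ has mean $h-z$ and standard deviation at most $N^{-1/2}$. The inner product lies in $[0,1]$. Hence
$$|\mathbb E_yZ_h(v)-W_{h,y}(v)|\le\eta. \tag{7}$$

**Step 3: Privacy compares different offsets.** Fix $h$ and $T:\{0,1\}^R\to\mathbb R$. Put $X=|[Z_h,T]|$ and $D=2B\|T\|$. We claim that, for every type $v$ and $0\le z\le1/2$,
$$\mathbb E_{y+zv}X\le e^\epsilon\mathbb E_yX+CD\eta. \tag{8}$$

Let $X_i$ be defined like $X$, but with probe $i$'s summand removed. On every profile, Minkowski's inequality bounds the second moments of $X$ and $X_i$ by $D^2$. Also, $\mathbb E|X-X_i|\le D/N$. Given the other bids, $X_i$ is a function of $(r,p_{-i})$.

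Let $\varphi(a,y)\le D$ be the mean of $X$ on $P(a,y)$. For $i\in I_v$ and $a_i\le1-z$, (2) and (6) give
$$\varphi(a+ze_i,y+zv)\le e^\epsilon\varphi(a,y)+2D\sqrt\delta+4D/N.$$
Integrate over $a$ with $a_i\le1-z$, and average over $i\in I_v$. The result is
$$\mathbb E_a[F_1\,\varphi(a,y+zv)]\le e^\epsilon\,\mathbb E_a[F_2\,\varphi(a,y)]+CD\eta,$$
where $F_1$ and $F_2$ are the fractions of $I_v$ with $a_i\ge z$ and with $a_i\le1-z$, respectively. Both have mean $1-z\ge1/2$ and standard deviation at most $\eta$. Replacing them by $1-z$ and dividing proves (8).

**Step 4: Passing to a lattice.** Fix a smooth probability density $\psi$ with compact support in $(1/4,1/2)$. Let $\Psi(h,\zeta)=\psi(h)\prod_{l=1}^R\psi(\zeta_l)$. For integer vectors $n$, define
$$\tilde\mu(n)=\int\Psi(h,\zeta)\,\bar\mu(hn+\zeta)\,dh\,d\zeta,\qquad f_n(v)=\langle\tilde\mu(n+v),v\rangle.$$

Let $n\in\{0,\dots,4H\}^R$. At fixed $y$, we have $\partial_h^2W_{h,y}(v)=\langle\bar\mu(y+hv),v\rangle$ for almost every $h$. Substitute $y=hn+\zeta$, integrate by parts twice in $h$, and substitute back. This yields
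$$f_n=\int\Big[\Big(\partial_0-\sum_ln_l\partial_l\Big)^2\Psi\Big](h,\zeta)\;W_{h,\,hn+\zeta}\;dh\,d\zeta,$$
where $\partial_0$ acts on $h$ and $\partial_l$ acts on $\zeta_l$. The bracket is at most $16H^2\Gamma$ in absolute value, where $\Gamma=\sum_{l,l'=0}^R|\partial_l\partial_{l'}\Psi|$ and $\int\Gamma\le CR^2$.

The vector $n$ is the sum of the $4H$ types $(\mathbf 1[n_l\ge j])_l$, for $j=1,\dots,4H$. So (7) and $4H$ applications of (8) with $z=h$ give
$$|[W_{h,hn+\zeta},T]|\le e^{4\epsilon H}\big(\mathbb E_\zeta|[Z_h,T]|+CHB\eta\|T\|\big).$$

Draw $(h,\zeta)$ with density proportional to $\Gamma$, run the experiment at offset $\zeta$, and set $Z=Z_h/(2B)$. Then $\mathbb E\|Z\|^2\le1$, and the law of $Z$ depends on neither $n$ nor $T$. We have shown that
$$|[f_n,T]|\le\Lambda\big(\mathbb E|[Z,T]|+\eta\|T\|\big),\qquad\Lambda=CBR^4e^{4\epsilon H}. \tag{9}$$

From now on, $n$ and $v$ have $R-1$ coordinates. Let $g(n)=\tilde\mu_R(n,H)$ be the smoothed probability of selecting the last team. By the definition of $f$,
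$$g(n+v)=f_{(n,H-1)}(v,1)-f_{(n,H)}(v,0).$$
Given $T$ on $\{0,1\}^{R-1}$, apply (9) to each term, with the test that equals $2T$ on the relevant half of the cube and $0$ on the other half. Let $Z'=Z(\cdot,J)$ for an independent uniform bit $J$. Then $\mathbb E\|Z'\|^2\le1$ and
$$|[g(n+\cdot),T]|\le3\Lambda\big(\mathbb E|[Z',T]|+\eta\|T\|\big). \tag{10}$$

**Step 5: A small derivative.** Let $\nu_0$ be the point mass at $2H$, and let $\nu_1$ be uniform on $\{0,\dots,4H\}$. Put $d=\nu_1-\nu_0$ and $\nu_s=\nu_0+sd$. Define the polynomial
$$Q(s)=\mathbb E\,g(n+v)\in[0,1]\qquad(0\le s\le1),$$
where the $n_l$ are independent with law $\nu_s$, and $v$ is independent and uniform.

Set $\lambda(j)=\sum_{j'<j}d(j')-\sum_{j'>j}d(j')$. This function vanishes outside $\{0,\dots,4H\}$, is odd about $2H$, and satisfies $|\lambda|\le1$. Also, $\lambda(j)-\lambda(j-1)=d(j)+d(j-1)$. So, for every function $\phi$ on the integers,
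$$\sum_jd(j)\frac{\phi(j)+\phi(j+1)}2=\sum_j\lambda(j)\frac{\phi(j)-\phi(j+1)}2. \tag{11}$$

For $s>0$, put $w=\lambda/\nu_s$. Under $\nu_s$, it has mean zero and second moment $V\le(4H+1)^2/s\le25H^2/s$. Differentiate the product measure $k$ times, and apply (11) in each differentiated coordinate. We obtain
$$Q^{(k)}(s)=k!\,\mathbb E_n[g(n+\cdot),T_n],\qquad T_n(v)=\sum_{|E|=k}\prod_{l\in E}w(n_l)(-1)^{v_l},$$
where $E$ ranges over subsets of $[R-1]$.

The products $\prod_{l\in E}w(n_l)$ are orthogonal, each with second moment $V^k$. Parseval's identity therefore gives
$$\mathbb E_n[Z',T_n]^2\le V^k\|Z'\|^2,\qquad\mathbb E_n\|T_n\|^2\le R^kV^k.$$
Together with (10), Cauchy–Schwarz and $\eta R^{k/2}\le2$, these imply
$$|Q^{(k)}(s)|\le9\Lambda\,k!\,(5H)^ks^{-k/2}. \tag{12}$$

**Step 6: Accuracy.** Since the loss is at most $H/100$, on any profile the selected team exceeds the minimum cost by $H/10$ or more with probability at most $0.1$. Recall that $h$ and all $\zeta_l$ lie in $(1/4,1/2)$.

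If every $n_l=2H$, the last team is cheaper than all others by at least $(H-1)/4\ge H/10$. Hence $Q(0)\ge0.9$.

If some $n_l\le H/2-1$, the last team exceeds the minimum by at least $H/8-1/4\ge H/10$, so $g(n+v)\le0.1$. Each coordinate has this property with probability at least $s/10$. For $s_1=30/(R-1)$, it follows that $Q(s_1)\le0.1+e^{-3}<0.15$.

Put $s_0=3k^2s_1\le100k^2/R\le1$. Let $\Pi$ be the Taylor polynomial of $Q$ at $s_0$ of degree $k-1$. By (12), for $0\le s\le s_0$,
$$|Q(s)-\Pi(s)|\le9\Lambda k(5H)^k\int_0^{s_0}u^{k/2-1}\,du\le18\Lambda\big(50kH/\sqrt R\big)^k.$$

Suppose that the right side is at most $1/8$. Then $\Pi(0)-\Pi(s_1)\ge1/2$, and $|\Pi-1/2|\le5/8$ on $[0,s_0]$. Markov's inequality states that a polynomial of degree at most $k$, bounded in absolute value by $D$ on an interval of length $s_0$, has derivative at most $2k^2D/s_0$ in absolute value there. It gives $\Pi(0)-\Pi(s_1)\le5/12$, a contradiction. So the right side exceeds $1/8$, which proves (5). ∎

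**Proof of Theorem 2.** Take $H=\lfloor R^{1/4}/(40\sqrt\epsilon)\rfloor$ and $k=\lceil5\epsilon H\rceil$. For large $R$,
$$\epsilon H\ge R^{1/12}/41,\qquad k\le6\epsilon H\le R^{1/4},\qquad50kH\le\sqrt R/e,\qquad\delta\le R^{-k}.$$
The left side of (5) is at most $CBR^4e^{-\epsilon H}<1$. By Proposition 1, the loss exceeds $H/100\ge R^{1/4}/(5000\sqrt\epsilon)$. ∎

**Proof of Corollary 1.** Taking $C_1$ large makes $t$ large, and makes $tB$ at most an arbitrarily small fixed power of $1/\delta$.

For the lower bound, take $H=\lfloor t/200\rfloor$ and $k=\lfloor\ln(1/\delta)/\ln R\rfloor\ge1$. Then $50kH/\sqrt R\le1/t$ and $t^{-k}\le\delta^{1/14}$. The left side of (5) is at most $CBt^{28}\delta^{1/14-1/50}<1$. So the loss exceeds $H/100$.

For the upper bound, apply Theorem 1(a) with $\beta=\ln t/(16t)$. Here $L\le2\ln(1/\delta)/\ln t$ and $t\le1/\delta$, so $(L+14)\beta\le\epsilon$. The loss is at most $\ln R/\beta=O(t)$. ∎

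## Appendix D. Proof of Theorem 1

**Part (a).** Let $k=\lceil L\rceil$. Draw $r,l_1,\dots,l_k$ independently from the exponential rule, at a total budget of $(k+1)\beta$. Draw $z$ uniformly from $(0,1)$, and put $\theta=1-e^{-\beta z}\le\beta z$.

For $i\in S_r$, raising $b_i$ by $z$ multiplies $\mu_r$ by
$$\frac{1-\theta}{1-\theta x_i}=1-\sum_{j\ge1}\theta^jx_i^{j-1}(1-x_i),$$
where $x_i=x_i(b)$. Define
$$t_i^0=-\frac1z\sum_{j=1}^k\theta^j(1-v_{i,l_j})\prod_{h<j}v_{i,l_h},\qquad t_i^1=-\frac1z\sum_{j>k}\theta^jx_i^{j-1}(1-x_i).$$
At most one summand of $t_i^0$ is nonzero, so $|t_i^0|\le\beta$. Also, $|t_i^1|\le\beta^{k+1}$.

If signs $\xi_i$ have means $t_i^0+t_i^1$, then Step 5 of SEAL satisfies (1), by the computation in Lemma 3. It remains to draw these signs privately. The vector $t^0$ depends only on $z$ and the samples.

- If $m_0=m$, then $\|t^1\|_2\le\beta$. Write $t_i^0+t_i^1=\beta\cdot(t_i^0/\beta)+\langle t^1,e_i\rangle$, and apply Lemma 2 with $\epsilon_0=12\beta$.
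- If $m_0=1/\delta$, toss one coin with success probability $\beta^k\le\delta$. Draw independent signs with means $t_i^0+\beta^{-k}t_i^1$ on success, and $t_i^0$ otherwise. This step reads the bids only on success, so it adds at most $\delta$ to the failure probability.

In both cases the budget is at most $(k+13)\beta\le(L+14)\beta$.

**Part (b).** Let $k=\lfloor L/12\rfloor\ge L/24$. Choose $q=2^d$ with $\beta^{-8}\le q<2\beta^{-8}$, and put
$$H=\lceil\ln(q+1)/\beta\rceil\le9\ln(1/\beta)/\beta\le\beta^{-2}.$$
Index the teams by $[k]\times\mathbb F_2^d$, and create two kinds of workers.

- For each $a\in(\mathbb F_2^d)^k$, there is a group of $H$ workers who belong exactly to the teams $(j,a_j)$, $j\in[k]$.
- For each tuple $\ell=(\ell_1,\dots,\ell_k)$ of nonconstant affine maps $\mathbb F_2^d\to\mathbb F_2$, there is one probe. She belongs to team $(j,c)$ when $\ell_j(c)=0$.

The teams have equal size, and there are at most $Hq^k+(2q)^k\le\beta^{-12k}\le m$ workers.

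In the base profile, probes bid $0$ and all other workers bid $1$. In profile $b^a$, the group of $a$ bids $0$ instead. Then $\mu(b^a)$ mixes the uniform distribution on all teams with the uniform distribution on the teams $(j,a_j)$. The latter has weight
$$\lambda=\frac{e^{\beta H}-1}{e^{\beta H}-1+q}\ge\frac12.$$

Thus probe $\ell$ wins with probability $x=\frac12+\frac{\lambda}{2k}\sum_j\chi_j$, where $\chi_j=(-1)^{\ell_j(a_j)}$. By (1), her expected utility is
$$U(x)=-\beta^{-1}\ln(1-\theta x),\qquad\theta=1-e^{-\beta}\ge\beta/2.$$
On $[0,1]$, we have $U^{(k)}\ge(k-1)!\,\theta^k$.

Put $T_a(\ell)=\prod_j\chi_j$, and regard the realized utilities $u$ as a function on the probes. For a uniformly random probe, the $\chi_j$ are independent uniform signs. Hence $\mathbb E_{b^a}[u,T_a]$ is a $k$-th central difference of $U$, equal to $(\lambda/2k)^k$ times an average of $U^{(k)}$. Therefore
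$$\mathbb E_{b^a}[u,T_a]\ge\Big(\frac{\beta}{8k}\Big)^k(k-1)!\ge\Big(\frac{\beta}{16e}\Big)^k\ge\beta^{2k}.$$

The functions $T_a$ are orthonormal over all tuples of affine maps. The probes form at least a $2^{-k}$ fraction of those tuples. Extending $u$ by zero and applying Bessel's inequality gives $\sum_a[u,T_a]^2\le2^k\|u\|^2$. So some $a$ satisfies
$$\mathbb E_{\rm base}|[u,T_a]|\le2B(2/q)^{k/2}\le2B\beta^{3k}.$$

The profile $b^a$ differs from the base profile in $H$ bids, none of which belongs to a probe. Apply (2) $H$ times and use $\delta\le\beta^{12k}$ to get
$$\beta^{2k}\le e^{\epsilon H}\big(2B\beta^{3k}+4BH\sqrt\delta\big)\le6Be^{\epsilon H}\beta^{3k}.$$
Since $B\le\beta^{-k/4}$ and $6\le\beta^{-k/2}$, we obtain $\epsilon H\ge(k/4)\ln(1/\beta)$. Hence $\epsilon\ge k\beta/36\ge\beta L/900$. ∎
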